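# The Price of Individual Ethics in Bayesian Phase I Cancer Trial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp asymptotics are obtained for the discounted global risk of Phase I designs in the two-parameter logistic model, under the loss function of escalation with overdose control (EWOC). If $N$ is the effective number of patients, the minimum risk over all designs is $a_1N^{1/2}+a_2N^{1/4}+o(N^{1/4})$, where $a_1$ is explicit and $a_2$ is given by a Brownian control problem. EWOC, which gives each patient the dose that is best for that patient, exceeds the minimum by the factor $1+\{1+o(1)\}/(2\log N)$. The constant $1/2$ does not depend on the prior, the target toxicity rate or the feasibility bound. We determine, up to constant factors, how much of this excess remains when a given sacrifice of individual patients' interests is allowed. For this loss we also prove the conjecture of Bartroff and Lai (2011) that their two-patient look-ahead design, with a suitable weight, approximates the optimal design.

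## 1. Introduction

A Phase I cancer trial seeks the *maximum tolerated dose* (MTD), the dose at which a prescribed proportion $p$ of patients have a *dose limiting toxicity* (DLT). Every dose in such a trial is both a treatment and an experiment. "Individual" ethics asks for the dose that is best for the patient who receives it, given what is known. "Collective" ethics asks also for information that will help later patients. The continual reassessment method of O'Quigley, Pepe and Fisher (1990) and the EWOC design of Babb, Rogatko and Zacks (1998) follow the first principle. Bartroff and Lai (2011) combined the two principles in a discounted global risk. Because its minimization is an intractable dynamic program, they proposed a design that looks one patient ahead. They conjectured that this design is close to optimal when its weight is chosen according to the discount factor, and they asked for a lower bound against which it could be assessed.

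The closest asymptotic theory concerns quadratic loss and is of first order. Lai and Robbins (1979) showed that adaptive stochastic approximation has cumulative cost of order $\log n$, and that the fluctuations of its own design points suffice to estimate the slope. Wu (1985) and Ying and Wu (1997) studied related likelihood recursions for binary data, and Pronzato (2010) studied information criteria penalized by treatment cost. Zacks, Rogatko and Babb (1998) proved consistency of EWOC with one unknown parameter. For finitely many doses, Azriel, Mandel and Rinott (2011) showed that always treating at the estimated MTD precludes strong consistency over all increasing curves. Non-myopic designs were shown to improve on EWOC in the simulations of Bartroff and Lai (2010, 2011), and Lee (2026) gives a rollout improvement guarantee for continuous toxicity outcomes. These results do not say how far EWOC is from the optimum; see also the discussion of binary data in Cheung (2010, Section 3.3).

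Section 2 describes the model and defines the sacrifice that a design imposes on its patients. Section 3 gives a two-term expansion of the optimal risk, the excess risk of EWOC, and the trade-off between sacrifice and global risk. Section 4 proves the conjecture. The proofs are in the Appendix.

## 2. Global Risk, Myopic Doses and Individual Sacrifice

Doses lie in an interval $[x_{\min},x_{\max}]$. We parametrize the logistic model by $\theta=(\eta,\beta)$, where $\eta$ is the MTD and $\beta$ is the slope. The probability of DLT at dose $x$ is
$$F_\theta(x)=F\{\beta(x-\eta)\},\qquad F(u)=\frac{pe^u}{1-p+pe^u}.$$
We assume throughout that the prior has a positive Lipschitz density on a rectangle
$$[\eta_1,\eta_2]\times[\beta_1,\beta_2],\qquad x_{\min}<\eta_1<\eta_2\le x_{\max},\quad 0<\beta_1<\beta_2<\infty. \tag{1}$$
Let $y_i$ be the DLT indicator of the $i$th patient and let $\mathcal F_n$ be generated by $y_1,\dots,y_n$. A *design* is any sequence of doses in which $x_{n+1}$ is $\mathcal F_n$-measurable. We write $E$ for expectation over both $\theta$ and the data, and $E_n$, $P_n$, $\mathrm{Var}_n$ for conditioning on $\mathcal F_n$.

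For a feasibility bound $0<\omega<1$, the EWOC loss is
$$h(\eta,x)=\omega(\eta-x)^++(1-\omega)(x-\eta)^+ .$$
The *global risk* of a design with discount factor $0<\delta<1$, and its minimum, are
$$R_\delta=E\sum_{n\ge0}\delta^nh(\eta,x_{n+1}),\qquad V(\delta)=\inf_{\text{designs}}R_\delta .$$
We call $N=1/(1-\delta)$ the effective number of patients, and we let $\delta\to1$.

The posterior risk $\rho_n(x)=E_nh(\eta,x)$ has its minimum $r_n$ at the posterior $\omega$-quantile $x_n^*$ of $\eta$, which is the EWOC dose. The *sacrifice* of patient $n+1$, and the discounted sacrifice of the design, are
$$\sigma_n=\rho_n(x_{n+1})-r_n\ge0,\qquad \tau=\sum_{n\ge0}\delta^nE\sigma_n .$$
Thus EWOC is the design with no sacrifice. We call a design *nearly myopic* if $\sum_n\sigma_n$ has finite moments of all orders.

*Example 1: Run-in designs.* Treat the first $m$ patients at $x_{\min}$ and use EWOC thereafter. The total sacrifice is at most $(x_{\max}-x_{\min})m$, so the design is nearly myopic for fixed $m$. Like EWOC, it is Bayesian feasible: $P_n(x_{n+1}>\eta)\le\omega$ for all $n$.

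## 3. The Optimal Risk and the Price of Individual Ethics

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$z=\Phi^{-1}(\omega),\qquad s=\sqrt{p(1-p)},\qquad a_1=\frac{\sqrt\pi\,\phi(z)}{s}E(\beta^{-1}),\qquad \nu(\theta)=\frac{\phi(z)}{2s\beta^3}.$$

### 3.1 A Two-Term Expansion of the Optimal Risk

The Fisher information about the slope in one observation at dose $x$, and the lowest loss per unit of this information, are
$$j_\theta(x)=F'\{\beta(x-\eta)\}(x-\eta)^2,\qquad \kappa(\theta)=\min_{x\ne\eta}\frac{h(\eta,x)}{j_\theta(x)}.$$
The minimum is over the dose interval, and $\kappa$ is positive and continuous. For a standard Brownian motion $W$, define
$$\gamma(z)=\inf_Y E\int_0^\infty e^{-t}\left\{Y_t+\frac{(z+W_t/\sqrt t)^2}{\sqrt t\,Y_t}\right\}dt, \tag{2}$$
where $Y$ ranges over nonnegative, nondecreasing processes adapted to $W$. This is a problem of irreversible investment, of the general kind studied by Riedel and Su (2011). Minimizing the integrand pointwise, and alternatively taking $Y$ constant, gives
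$$2\Gamma(3/4)\,E|z+W_1|\le\gamma(z)\le2\pi^{1/4}(1+z^2)^{1/2}.$$
For $\omega=1/4$ it follows that $2.38\le\gamma(z)\le3.22$.

**Theorem 1.** *As $\delta\to1$,*
$$V(\delta)=a_1N^{1/2}+a_2N^{1/4}+o(N^{1/4}),\qquad a_2=\gamma(z)\,E\sqrt{\kappa(\theta)\nu(\theta)}.$$

Theorem 1 supplies the benchmark requested by Bartroff and Lai (2011). The first term would be incurred even if the slope were known. The second can be understood as follows. With a known slope, the best next dose is approximately $\bar x_n+L_n/(s\beta\sqrt n)$, where $\bar x_n$ is the mean of the past doses and
$$L_n=z-\frac1{s\sqrt n}\sum_{i\le n}(y_i-p).$$
An error in the slope therefore moves the dose in proportion to $L_n$. The resulting loss is about $\nu(\theta)L_n^2/(\sqrt n\,I_n)$, where $I_n=\sum_{i\le n}j_\theta(x_i)$. Information can be bought at the price $\kappa(\theta)$, and (2) is the limiting problem of when to buy it. The proof constructs designs that come arbitrarily close to $a_2$. They use EWOC for all but $O(N^{1/4})$ patients, who are treated in finitely many batches.

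### 3.2 The Excess Risk of Myopic Dosing

**Theorem 2.** *For EWOC, and for every fixed nearly myopic design,*
$$Er_n=\frac{a_1}{\sqrt{\pi n}}\left\{1+\frac{1+o(1)}{2\log n}\right\}\quad(n\to\infty),\qquad \frac{R_\delta}{V(\delta)}=1+\frac{1+o(1)}{2\log N}\quad(\delta\to1).$$

In particular, EWOC is asymptotically optimal among all designs, but it approaches the optimum only logarithmically. Its excess risk has order $N^{1/2}/\log N$, whereas the unknown slope costs the optimal design only a multiple of $N^{1/4}$.

The constant $1/2$ arises from a cancellation. The quantity $L_n$ governs both the harm done by an error in the slope and the spread of the doses from which the slope is learned. The proof shows that $EL_n^2\to1+z^2$ and $\beta^2I_n/\log n\to1+z^2$ in probability, so the factor $1+z^2$ drops out.

### 3.3 The Trade-off Between Individual and Collective Ethics

Let $V(\delta,\Lambda)$ be the infimum of $R_\delta$ over designs with $\tau\le\Lambda$. Then $V(\delta,0)$ is the risk of EWOC and $V(\delta,\infty)=V(\delta)$.

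**Theorem 3.** *There are constants $0<c<C$ such that, for all $\delta$ sufficiently close to 1 and all $0\le\Lambda\le\infty$,*
$$c\left(N^{1/4}+\frac{N^{1/2}}{\Lambda+\log N}\right)\le V(\delta,\Lambda)-a_1N^{1/2}\le C\left(N^{1/4}+\frac{N^{1/2}}{\Lambda+\log N}\right).$$
*The upper bound is attained by EWOC or by a run-in design.*

A sacrifice of order $\log N$ thus leaves the order of the excess unchanged, and a sacrifice beyond order $N^{1/4}$ brings no further gain in order. Run-in designs are Bayesian feasible, so the whole trade-off is attained, up to constants, without relaxing overdose control.

## 4. The Two-Patient Look-Ahead Design

For $\lambda>0$, the design $\mathrm{EWOC}_{+,\lambda}$ of Bartroff and Lai (2011) chooses $x_{n+1}$ to minimize
$$\rho_n(x)+\lambda\,E_n(r_{n+1}\mid x_{n+1}=x), \tag{3}$$
with ties broken arbitrarily. The online knowledge-gradient policy of Ryzhov, Powell and Frazier (2012) has the same form. Denote the global risk of this design by $R_\delta(\lambda)$, so that $R_\delta(0)$ is the risk of EWOC.

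**Theorem 4.** *For fixed $\lambda$, the design $\mathrm{EWOC}_{+,\lambda}$ is nearly myopic. Moreover, there are constants $c,C>0$ such that, for all $\delta$ sufficiently close to 1 and $2\le\lambda\le N^{1/2}$,*
$$\frac{cN^{1/2}}{\lambda+\log N}\le R_\delta(\lambda)-a_1N^{1/2}\le C\left(\lambda+N^{1/2}\lambda^{-1/60}\right)\log N .$$

Taking $\lambda=N^q$ with any $0<q<1/2$ gives $R_\delta(\lambda)/V(\delta)=1+O(N^{-\epsilon})$ for some $\epsilon>0$, which proves the conjecture. Since EWOC is itself optimal to first order, a more demanding measure is the fraction of its excess that remains,
$$\frac{R_\delta(\lambda)-V(\delta)}{R_\delta(0)-V(\delta)}.$$
By Theorems 1, 2 and 4, this fraction tends to 1 for fixed $\lambda$, stays away from 0 if $2\le\lambda=O(\log N)$, and tends to 0 at a polynomial rate if $\lambda=N^q$. The dependence of $\lambda$ on $\delta$ in the conjecture is therefore necessary for removing the excess.

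## 5. Conclusion and Discussion

Under the EWOC loss, individual and collective ethics agree to first order. Strict individual ethics costs a fraction $1/(2\log N)$ of the optimal risk, asymptotically, and this cost comes from slow learning of the slope. It can be removed by a short run-in at the lowest dose, or by looking one patient ahead with a growing weight. This agrees with the empirical finding of Bartroff and Lai (2010) that designs aimed at the slope make good learning designs.

The results have three limitations. They assume a correctly specified model with continuous doses, and they give no numerical guarantee for a trial of a given size. Condition (1) excludes the uniform prior on $(F_\theta(x_{\min}),\eta)$ used by Babb et al. (1998), under which $E(\beta^{-1})$, and hence $a_1$, is infinite. Finally, the exponent $1/60$ has not been optimized, and we do not know whether some weight in (3) attains the order $N^{1/4}$.

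## Appendix

### A.1 Bounds Valid for Every Design

The constants in $\lesssim$, $\gtrsim$, $O(\cdot)$, $c$ and $C$ depend only on the model, the prior, $\omega$ and the order $k$ of a moment, unless stated otherwise. Write $\|\cdot\|_k$ for the $L^k$ norm. Bounds involving $\log n$ or negative powers of $n$ are meant for $n\ge3$; earlier terms contribute $O(1)$ to all sums. Put $d_i=x_i-\eta$, $\varepsilon_i=y_i-F(\beta d_i)$, $\hat\beta_n=E_n\beta$ and $T_n=\sum_{i<n}\sigma_i$. With sums over $1\le i\le n$, let
$$A_n=\sum|d_i|,\qquad D_n=\sum d_i^2,\qquad S_n=\sum(x_i-\bar x_n)^2,$$
$$U_n=\sum(y_i-p),\qquad M_n=\sum\varepsilon_i,\qquad \hat M_n=\sum(y_i-E_{i-1}y_i),$$
$$H_n=1+n^{-1/2}\Big(\sum|x_i-\bar x_n|+|U_n|\Big),\qquad J_n=S_n+H_n^2 .$$
Here $M_n$ is a martingale given $\theta$, and $\hat M_n$ is an $\mathcal F_n$-martingale. Both have $L^k$ norms $O(\sqrt n)$. We have $F'(0)=s^2$ and $|F''|\le F'$. On the bounded range of arguments that occurs, $F$, $1-F$ and $F'$ are bounded away from 0. Hence $S_n\le D_n\asymp I_n$ and
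$$H_n\lesssim\min\{\sqrt n,\ 1+(A_n+|M_n|)/\sqrt n\}.$$

**Lemma 1.** *For every design the following hold.*

*(a) With $\alpha_n=\beta(\bar x_n-\eta)$,*
$$E_n|\alpha_n-E_n\alpha_n|^k\lesssim n^{-k/2},\qquad E_n|\beta-\hat\beta_n|^k\lesssim(1+S_n)^{-k/2}.$$

*(b) There are $\mathcal F_n$-measurable $g_n>0$ with $\sum_{i<n}g_i\lesssim\log n$ and $E_nd_{n+1}^2\lesssim g_n+\sigma_n^2$. Also*
$$\|D_n\|_k\lesssim\log n+\|T_n\|_k,\qquad \|A_n\|_k+\sqrt n\,\|H_n\|_k\lesssim\sqrt{n\log n}+\|T_n\|_k .$$

*(c) $P(S_n\le c\log n)\lesssim n^{-1/18}+n^{-1/2}ED_n$.*

*Proof.* (a) We use the following fact. If a density on an interval is proportional to $e^\psi$, with $\psi(u)+qu^2/2$ concave, then the distance from its mode exceeds $u$ with probability at most $e^{-qu^2/2}$. Indeed, on each side of the mode, its ratio to the normal density with that mode and variance $1/q$ decreases with the distance. Multiplying the density by a function bounded above and away from 0 changes the bound by a constant factor.

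In the coordinates $(\alpha_n,\beta)$, the argument of $F$ is $\alpha_n+\beta(x_i-\bar x_n)$. The support is convex, the prior density is bounded above and away from 0, and the log-likelihood has Hessian at most $-c\,\mathrm{diag}(n,S_n)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). The fact therefore applies to the two marginals, with $q=cn$ and $q=cS_n$. For $S_n\le1$ the second bound is trivial.

(b) Let $g_0=1$ and $g_n=n^{-1}+(x_{n+1}-\bar x_n)^2/(1+S_n)$. The increments
$$S_{n+1}-S_n=\frac n{n+1}(x_{n+1}-\bar x_n)^2 \tag{4}$$
are bounded, so $\sum_{i<n}g_i\lesssim\log n+\log(1+S_n)\lesssim\log n$, as in Lai and Wei (1982). Put $\mu_n=E_n(\beta d_{n+1})$ and $\xi_n=\beta d_{n+1}-\mu_n$. By (a), $E_n|\xi_n|^k\lesssim g_n^{k/2}$.

We claim that $|\mu_n|\lesssim\sqrt{g_n}+\sigma_n$. If $\mu_n\ge C\sqrt{g_n}$ with $C$ large, Chebyshev's inequality gives
$$P_n\{\eta\le x_{n+1}-\mu_n/(2\beta_2)\}\ge(1+\omega)/2.$$
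Since $\rho_n'(x)=P_n(\eta\le x)-\omega$, it follows that $\sigma_n\ge(1-\omega)\mu_n/(4\beta_2)$. Negative $\mu_n$ is handled in the same way. Thus $|d_{n+1}|\lesssim|\xi_n|+\sqrt{g_n}+\sigma_n$. By Hölder's inequality,
$$E\Big(\sum_{i<n}\xi_i^2\Big)^k\le E\Big\{\Big(\sum_{i<n}g_i\Big)^{k-1}\sum_{i<n}g_i(\xi_i^2/g_i)^k\Big\}\lesssim(\log n)^k .$$
The assertions follow from the Cauchy–Schwarz inequality and the boundedness of $\sigma_i$.

(c) Let $m=\lceil\sqrt n\rceil$. Under $P^0$, let $\theta$ have its prior law and let the $y_i$ be independent Bernoulli$(p)$ variables, independent of $\theta$. Let $\mathcal L$ be the likelihood ratio of $P$ to $P^0$ for $(\theta,y_1,\dots,y_m)$. Under $P^0$, its $i$th factor has conditional second moment $1+\{F(\beta d_i)-p\}^2/s^2\le e^{C_1d_i^2}$. Hence $E^0(\mathcal L^2e^{-C_1D_m})\le1$.

The event $D_m\le u$ implies $|\bar x_m-\eta|\le\sqrt{u/m}$, which has $P^0$-probability $O(\sqrt{u/m})$. With $u=(\log m)/(4C_1)$, the Cauchy–Schwarz inequality gives
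$$P(D_m\le u)\lesssim e^{C_1u/2}(u/m)^{1/4}\lesssim m^{-1/9}.$$
Now apply Markov's inequality to the last term of
$$D_m\le2S_n+2m(\bar x_n-\eta)^2\le2S_n+2(m/n)D_n. \qquad\square \tag{5}$$

We next condition on the slope. Let $\ell_n(\eta',b)$ be the log-likelihood and let $\hat\eta_n(b)$ maximize it over $\eta'\in[\eta_1,\eta_2]$. Call $b$ *regular* if $\hat\eta_n(b)$ is farther than $n^{-1/2}\log n$ from both endpoints. Let $\mathcal B_n$ be the event that $\beta$ is not regular.

Let $r_n(b)$ be the minimum of $E_n\{h(\eta,x)\mid\beta=b\}$, which is attained at the conditional $\omega$-quantile $Q_n(b)$. Define
$$K_n(b,x)=E_n\{h(\eta,x)\mid\beta=b\}-r_n(b),\qquad \Delta_n=\min_xE_nK_n(\beta,x).$$
These minima are the same over the dose interval as over the real line. By definition,
$$r_n=E_nr_n(\beta)+\Delta_n,\qquad E_nK_n(\beta,x_{n+1})=\sigma_n+\Delta_n .$$

**Lemma 2.** *(a) For all $b,b'$ and $u>0$,*
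$$|\hat\eta_n(b)-\hat\eta_n(b')|\lesssim n^{-1/2}H_n|b-b'|,\qquad P_n\{\sqrt n|\eta-\hat\eta_n(b)|>u\mid\beta=b\}\lesssim e^{-cu^2}.$$
*Consequently $r_n(b)$ and $Q_n(b)-\hat\eta_n(b)$ are $O(n^{-1/2})$, and $P(\mathcal B_n)\lesssim n^{-1/2}\log n$.*

*(b) If $b$ is regular, the conditional density $f_b$ of $sb\sqrt n\{\eta-\hat\eta_n(b)\}$ satisfies*
$$|f_b(u)-\phi(u)|\lesssim n^{-1/2}H_ne^{-cu^2}. \tag{6}$$
*Moreover, with $v=sb\sqrt n\{x-Q_n(b)\}$,*
$$sb\sqrt n\{\hat\eta_n(b)-\bar x_n\}=L_n-z+O(J_n/\sqrt n),\qquad sb\sqrt n\{Q_n(b)-\hat\eta_n(b)\}=z+O(H_n/\sqrt n), \tag{7}$$
$$sb\sqrt n\,r_n(b)=\phi(z)+O(H_n/\sqrt n),\qquad sb\sqrt n\,K_n(b,x)=\tfrac12v^2\big[\phi(z)+O\{H_n/\sqrt n+\min(|v|,1)\}\big]. \tag{8}$$

*Proof.* An interior maximizer $\hat\eta=\hat\eta_n(b)$ solves
$$\sum F\{b(x_i-\hat\eta)\}=np+U_n. \tag{9}$$
Replacing each $x_i$ by $\bar x_n$ shows that $|\hat\eta-\bar x_n|\lesssim H_n/\sqrt n$. Hence $n^{-1}\sum|x_i-\hat\eta|\lesssim H_n/\sqrt n$. By implicit differentiation, $b\hat\eta_n'(b)$ is an average of the $x_i-\hat\eta$ with comparable weights. The constrained maximizer is either constant or the projection of the root of (9) onto $[\eta_1,\eta_2]$, so the Lipschitz bound follows. The tail bound is the fact used for Lemma 1(a), with $q=cn$. Together with the bounded prior density of $\eta$, it gives the remaining claims in (a).

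For (b), put $u=sb\sqrt n(\eta'-\hat\eta)$. The function $-\partial^2\ell_n/\partial\eta'^2$ is at least $cn$ and equals $ns^2b^2\{1+O(H_n/\sqrt n+|\eta'-\hat\eta|)\}$. Thus $\ell_n(\eta',b)-\ell_n(\hat\eta,b)$ is at most $-cu^2$ and equals
$$-u^2/2+O\{(H_nu^2+|u|^3)/\sqrt n\}.$$
The prior density changes by a factor $1+O(|u|/\sqrt n)$, and the support contains $|u|\le c\log n$. The normalizing integral is bounded away from 0, and (6) follows from $|e^x-e^y|\le|x-y|e^{\max(x,y)}$.

Taylor expansion of (9) gives $s^2bn(\bar x_n-\hat\eta)=U_n+O(J_n)$, which is the first part of (7). The second part follows from (6). So does (8), because the minimum EWOC risk for a standard normal law is $\phi(z)$, and $\partial^2K_n/\partial x^2$ is the conditional density of $\eta$. $\square$

**Lemma 3.** *For every design, with $\zeta_n=|\eta-E_n\eta|+E_n|\eta-E_n\eta|$,*
$$\Delta_n\lesssim n^{-1/2}\{H_n^2/(1+S_n)+P_n(\mathcal B_n)\}, \tag{10}$$
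$$|d_{n+1}|\lesssim\zeta_n+\sigma_n,\qquad \|\zeta_n\|_k\lesssim n^{-1/2}\{1+\|H_n(1+S_n)^{-1/2}\|_k\}, \tag{11}$$
$$Er_n=a_1(\pi n)^{-1/2}+E\Delta_n+O\{(EH_n+\log n)/n\}, \tag{12}$$
$$R_\delta=a_1N^{1/2}+\tau+\sum\delta^nE\Delta_n+O(\sqrt\tau+\log^2N). \tag{13}$$

*Proof.* Take $x=\hat\eta_n(\hat\beta_n)+z/(s\hat\beta_n\sqrt n)$. Off $\mathcal B_n$, Lemma 2 gives $|v|\lesssim H_n(|\beta-\hat\beta_n|+n^{-1/2})$ and $K_n(\beta,x)\lesssim v^2/\sqrt n$. On $\mathcal B_n$,
$$K_n(\beta,x)\le|x-Q_n(\beta)|\lesssim n^{-1/2}\{1+H_n^2(\beta-\hat\beta_n)^2\}.$$
Lemma 1(a) and $S_n\lesssim n$ now give (10).

Next, $|E_nd_{n+1}|\lesssim\rho_n(x_{n+1})=r_n+\sigma_n\le\zeta_n+\sigma_n$, which gives the first part of (11). The second follows by comparing $\eta$ with $\hat\eta_n(\hat\beta_n)$, using Lemmas 1(a) and 2(a).

Equation (12) follows from (8) and Lemma 2(a). To get (13), insert it in $R_\delta=\tau+\sum\delta^nEr_n$ and use $\sum_{n\ge1}\delta^nn^{-1/2}=\sqrt{\pi N}+O(1)$. By Lemma 1(b), the errors sum to $O(\log^2N)$ plus a multiple of
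$$\sum_n\delta^nn^{-3/2}ET_n\lesssim\sum_i\delta^i(i+1)^{-1/2}E\sigma_i\lesssim1+\sqrt\tau .$$
For the last step, split the sum at $i=\tau$ and use the boundedness of $\sigma_i$. $\square$

### A.2 Run-in Designs and the Brownian Limit

**Lemma 4.** *Let $\log N\le m\le N^{1/2}$. Suppose that the first $m$ doses are $x_{\min}$, that the next $m$ are EWOC doses, and that $T_\infty\le C_0m$. Then, with constants depending on $C_0$,*
$$\|H_n^2/(1+S_n)\|_2\lesssim m^{-1}+m/n\quad(2m\le n\le N^2),\qquad \tau+\sum\delta^nE\Delta_n\lesssim m+N^{1/2}/m .$$

*Proof.* EWOC doses are at least $\eta_1>x_{\min}$, so $S_n\gtrsim m$ for $n\ge2m$. In the stated range, Lemma 1(b) gives $\|H_n\|_k\lesssim\sqrt m$. Then (11) gives $\|\zeta_n\|_k\lesssim n^{-1/2}$. Hence $\|A_n\|_k\lesssim m+\sqrt n$ and $\|H_n\|_k\lesssim1+m/\sqrt n$, proving the first bound. For the second, sum (10), using $\Delta_n\lesssim1$ when $n<2m$ or $n>N^2$. $\square$

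**Lemma 5.** *Consider a sequence of designs indexed by $N\to\infty$, and put $W^N_t=\hat M_{\lfloor Nt\rfloor}/(s\sqrt N)$. Suppose that for each $t>0$, with $n=\lfloor Nt\rfloor$,*
$$ET_n=O(N^{1/4}),\qquad\sum_{i<n}E\Delta_i=o(N^{1/2}).$$
*Then $(\theta,W^N)$ converges in law to $(\theta,W)$, where $W$ is a Brownian motion independent of $\theta$. For each $t>0$, the increments of $W^N$ after $t$ are asymptotically independent of $\mathcal F_n$, and*
$$\hat\beta_n-\beta=o_P(1),\qquad E_n\eta-\eta=O_P\{(\log n/n)^{1/2}\}, \tag{14}$$
$$\sqrt n\,I_n\Delta_n=\nu(\theta)(z+W^N_t/\sqrt t)^2+o_P(1). \tag{15}$$

*Proof. Step 1: weak convergence.* By Lemma 1, $EA_n=O(\sqrt{n\log n})$, $EH_n=O(\sqrt{\log n})$, $ED_n=O(n^{1/4})$, and $S_n\to\infty$ in probability. Lemma 1(a) and (11) give (14).

The increments of $\hat M$ are bounded and have conditional variances $s^2+O(E_{i-1}|d_i|)$. A martingale array with uniformly vanishing increments converges to Brownian motion if its predictable variation at each time $t$ tends to $t$ in probability (Helland, 1982). This applies to $W^N$. It also applies to the increments after $t$, conditionally on any events in $\mathcal F_n$ with probabilities bounded away from 0, which gives the asymptotic independence. Since (14) holds for arbitrarily small $t$, the limit $W$ is independent of $\theta$.

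*Step 2: the statistic $L_n$.* Let $0<u\le1$. If $\beta$ is regular and $H_n\le c\sqrt n$ with $c$ small, then (8) and convexity give $\sqrt nK_n\gtrsim\min(v^2,|v|)$. Hence $|v|\lesssim u+\sqrt nK_n/u$. In all cases, Lemma 2(a) gives $|x-Q_n(\beta)|\lesssim K_n(\beta,x)+n^{-1/2}$. Therefore, for every design and every $n$,
$$E|x_{n+1}-Q_n(\beta)|\lesssim\frac u{\sqrt n}+\frac{E(\sigma_n+\Delta_n)}u+\frac{EH_n+\log n}n . \tag{16}$$
Now $E_iy_{i+1}-p=s^2E_i(\beta d_{i+1})+O(E_id_{i+1}^2)$, and Lemma 2 gives
$$s^2E_i[\beta\{Q_i(\beta)-\eta\}]=sz/\sqrt i+O\{H_i/i+P_i(\mathcal B_i)/\sqrt i\}.$$
Summing over $i<n$, with (16) and Lemma 1(b), bounds $E|U_n-\hat M_n-2sz\sqrt n|$. The result, again for every design, is
$$E\Big|L_n+z+\frac{\hat M_n}{s\sqrt n}\Big|\lesssim u+\frac1{u\sqrt n}\sum_{i<n}E(\sigma_i+\Delta_i)+\frac{\log^2n}{\sqrt n}. \tag{17}$$
Under the hypotheses of the lemma, it follows that $L_n=-z-W_t^N/\sqrt t+o_P(1)$.

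*Step 3: the posterior variance of the slope.* By Step 2, $U_n=O_P(\sqrt n)$. Since $U_n=M_n+s^2\beta\sum d_i+O(D_n)$, both $\sum d_i$ and $\sum F'(\beta d_i)d_i$ are $O_P(\sqrt n)$. In particular, $S_n=D_n-O_P(1)$.

Write the argument of $F$ at a general parameter value as $\alpha+bd_i$, so that the true value is $(\alpha,b)=(0,\beta)$. Use the local coordinates $(s\sqrt n\,\alpha,\sqrt{I_n}(b-\beta))$. At the origin, the negative Hessian of the log-likelihood has diagonal entries $1+O(A_n/n)$ and 1, and off-diagonal entry $O_P(I_n^{-1/2})$. Since $|F''|\le F'$, moving to $(\alpha,b)$ changes this quadratic form by a factor between $\exp\{\pm C(|\alpha|+|b-\beta|)\}$.

The negative Hessian therefore tends to the identity uniformly on bounded sets, in probability. With probability tending to 1, it is at least $c$ times the identity on the whole support. The support is convex and expands to the plane, and the prior density becomes locally constant.

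By Lemma 1(a) and $\bar x_n-\eta=O_P(n^{-1/2})$, the posterior is tight in these coordinates, in probability. This forces the gradient at the origin to be $O_P(1)$: a unit shift along a large gradient would multiply the mass of any fixed ball by a large factor. Dominated convergence now shows that the posterior, centered at this gradient, tends to the standard bivariate normal law together with its moments. Hence
$$I_n\mathrm{Var}_n\beta\to1\quad\text{in probability}. \tag{18}$$

*Step 4: the loss $\Delta_n$.* By Lemma 2(a), all $b$ are regular with probability tending to 1. Let $\varrho^2=\mathrm{Var}_n\beta$ and $x(w)=\bar x_n+(L_n/\hat\beta_n+w\varrho)/(s\sqrt n)$. At $x=x(w)$, (7) gives
$$v=L_n(b-\hat\beta_n)/\hat\beta_n+bw\varrho+O(J_n/\sqrt n).$$
Here $J_n/\sqrt n=O_P(n^{-1/4})=o_P(\varrho)$, by (18) and $I_n=O_P(n^{1/4})$. Also $E_n|\beta-\hat\beta_n|^3=O_P(\varrho^3)$. Thus (8) gives, uniformly in $|w|\le1$,
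$$\sqrt n\,\varrho^{-2}E_nK_n\{\beta,x(w)\}=\frac{\phi(z)}{2s\hat\beta_n}\Big(\frac{L_n^2}{\hat\beta_n^2}+\hat\beta_n^2w^2\Big)+o_P(1).$$
The left side is convex in $w$, so its minimum over all $w$ is $\nu(\theta)L_n^2+o_P(1)$. With (18) and Step 2, this proves (15). $\square$

### A.3 Proofs of the Theorems

*Proof of Theorem 1.* We begin with the lower bound. It suffices to consider a sequence of designs with $R_\delta\le a_1N^{1/2}+O(N^{1/4})$. By (13), $\tau+\sum\delta^nE\Delta_n=O(N^{1/4})$. Hence the error in (13) is $o(N^{1/4})$, and Lemma 5 applies.

We have $\kappa(\theta)j_\theta(x)\le\min\{h(\eta,x),C(x-\eta)^2\}$. Let $c_0$ be a small constant. If $\sigma_n\le c_0$, the second bound and Lemma 1(b) give
$$E_n\{\kappa j_\theta(x_{n+1})\}\le\sigma_n+Cg_n.$$
If $\sigma_n>c_0$, the first bound and Lemma 2(a) give
$$E_n\{\kappa j_\theta(x_{n+1})\}\le\sigma_n+r_n\le\sigma_n+\Delta_n+C\sigma_n(n+1)^{-1/2}.$$
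The last terms in these two displays have discounted expected sum $O(\log N+\sqrt\tau)$. Also $\sum\delta^nj_\theta(x_{n+1})\ge N^{-1}\sum\delta^nI_n$. With $n=\lfloor Nt\rfloor$ and $Y^N_t=N^{-1/4}I_n$, we obtain
$$\frac{R_\delta-a_1N^{1/2}}{N^{1/4}}\ge\int_0^\infty\delta^nE\big[\kappa Y_t^N+N^{3/4}\Delta_n1\{\sigma_n\le c_0\}\big]dt-o(1). \tag{19}$$

By Lemma 1(b), $EY^N_t$ is bounded for each $t$. Pass to a subsequence along which $\theta$, $W^N$ and the values of $Y^N$ at all rational times converge jointly in law. Let $Y_t$ be the supremum of the limiting values at rational times below $t$. By monotonicity, $(\theta,W^N_t,Y^N_t)$ converges in law to $(\theta,W_t,Y_t)$ for all but countably many $t$.

Replacing $\theta$ by $E_n\theta$ changes each $I_k$, $k\le n$, by at most a multiple of
$$|\hat\beta_n-\beta|D_n+|E_n\eta-\eta|A_n+n(E_n\eta-\eta)^2,$$
which is $o_P(N^{1/4})$ by (14). Thus $\theta$ and the path of $Y^N$ up to $t$ are asymptotically $\mathcal F_n$-measurable. By Lemma 5, the increments of $W$ after $t$ are independent of $(\theta,(W_u,Y_u)_{u\le t})$.

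Fix $\epsilon>0$. By (15),
$$N^{3/4}\Delta_n\ge\min\Big\{\frac{\nu(z+W_t^N/\sqrt t)^2}{\sqrt t\,(Y^N_t+\epsilon)},\ \frac1\epsilon\Big\}-o_P(1).$$
The minimum is bounded, and $\int_0^{1/\epsilon}P(\sigma_n>c_0)dt=O(N^{-3/4})$. The indicator in (19) is therefore negligible for this lower bound on $t\le1/\epsilon$. Fatou's lemma, followed by $\epsilon\downarrow0$, shows that the lower limit of (19) is at least
$$E\int_0^\infty e^{-t}\Big\{\kappa Y_t+\frac{\nu(z+W_t/\sqrt t)^2}{\sqrt t\,Y_t}\Big\}dt. \tag{20}$$
Replacing $Y_t$ by $E(Y_t\mid\theta,W)$ does not increase (20), by Jensen's inequality. The new process is nondecreasing. By the independence just proved, it is adapted to $W$ for given $\theta$. Rescaling it by $\sqrt{\kappa/\nu}$ shows that (20) is at least $\gamma(z)E\sqrt{\kappa\nu}=a_2$.

For the upper bound, fix $\epsilon>0$. There is a control in (2) with cost below $\gamma(z)+\epsilon$ of the form
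$$Y_t=f_l(W_{t_1},\dots,W_{t_l})\quad(t_l\le t<t_{l+1}),\qquad 0=t_0<t_1<\dots<t_q<t_{q+1}=\infty,$$
where $0<f_0\le f_1\le\dots\le f_q$ are bounded and continuous. To see this, first truncate a nearly optimal control above and below. For controls with values in a fixed compact subset of $(0,\infty)$, the cost is continuous under convergence in measure. We can therefore sample on a time grid, approximate each value by a continuous function of finitely many past values of $W$, and take running maxima.

Let $m=\lceil\epsilon N^{1/4}\rceil$. Use the run-in design, interrupted by batches that start after $n_0=2m$ patients and after $n_l=\lfloor Nt_l\rfloor$ patients, $1\le l\le q$. At time $n_l$, compute $\hat\theta=E_{n_l}\theta$, a dose $\hat x$ attaining $\kappa(\hat\theta)$, and $\hat f_l=f_l(W^N_{t_1},\dots,W^N_{t_l})$. With $\hat f_{-1}=0$, treat
$$\Big\lfloor N^{1/4}\{\nu(\hat\theta)/\kappa(\hat\theta)\}^{1/2}(\hat f_l-\hat f_{l-1})\big/j_{\hat\theta}(\hat x)\Big\rfloor$$
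patients at $\hat x$.

Since $\kappa$ is bounded and $h(\eta,x)/j_\theta(x)\gtrsim1/|x-\eta|$, the denominator is bounded away from 0. Hence $T_\infty\le C_0m$, with $C_0$ depending on $\epsilon$, and Lemmas 4 and 5 apply. Each $\hat\theta$ is consistent, by Lemma 1(a) and $S_{2m}\gtrsim m$. Bounding each sacrifice in a batch by the posterior expected loss gives
$$\limsup N^{-1/4}\tau\le C\epsilon+E\sqrt{\kappa\nu}\;E\int_0^\infty e^{-t}Y_t\,dt,$$
where $C$ does not depend on $\epsilon$.

For $t_l<t<t_{l+1}$ and $n=\lfloor Nt\rfloor$, the batches ensure that $N^{-1/4}I_n\ge\sqrt{\nu/\kappa}\,\hat f_l-o_P(1)$. By (15),
$$N^{3/4}\Delta_n\le\sqrt{\kappa\nu}\,(z+W^N_t/\sqrt t)^2/(\sqrt t\,\hat f_l)+o_P(1).$$
By (10) and Lemma 4, the left side is uniformly integrable. For $n\ge2m$, its mean is also dominated by a multiple of $t^{-1/2}$, apart from terms contributing $O(\sqrt m+\log^2N)$ to $\sum\delta^nE\Delta_n$. The first $2m$ terms of this sum contribute at most $C\epsilon N^{1/4}$. Integrating over $t$ and using (13) gives
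$$\limsup N^{-1/4}(R_\delta-a_1N^{1/2})\le\{\gamma(z)+\epsilon\}E\sqrt{\kappa\nu}+C\epsilon .$$
Letting $\epsilon\downarrow0$ completes the proof. $\square$

*Proof of Theorem 2.* Constants here may depend on the moments of $T_\infty$. Lemma 1 gives $\|H_n\|_k\lesssim\sqrt{\log n}$ and $\|(1+S_n)^{-1}\|_k\lesssim1/\log n$ for every $k$. By (11), $\|\zeta_n\|_k\lesssim n^{-1/2}$. Hence $\|A_n\|_k\lesssim\sqrt n$ and $\|H_n\|_k\lesssim1$. It follows from (10) that $\sqrt n(\log n)\Delta_n$ is uniformly integrable. In particular, Lemma 5 applies. We use it with $N=n$ and $t=1$, and it remains to find the limit of $I_n/\log n$.

Put $Z_n=z+\hat M_n/(s\sqrt n)$ and $e_n=x_{n+1}-\bar x_n+Z_n/(s\beta\sqrt n)$. The $e_n$ are bounded. By (11), $|e_n|\lesssim\zeta_n'+\sigma_n$ for variables with $\|\zeta_n'\|_k\lesssim n^{-1/2}$. Use this bound on $\mathcal B_n$. Off $\mathcal B_n$, use (7), (16) and (17) with $u=(\log n)^{-1/2}$. The result is
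$$E|e_n|\lesssim(n\log n)^{-1/2}+(\log n)^{1/2}E\sigma_n .$$
Since $e_n^2\lesssim|e_n|^{1/2}(\zeta_n')^{3/2}+\sigma_n$, the Cauchy–Schwarz inequality gives
$$Ee_n^2\lesssim n^{-1}(\log n)^{-1/4}+n^{-3/4}(\log n)^{1/4}(E\sigma_n)^{1/2}+E\sigma_n .$$
The last two terms are summable, so $\sum_{i<n}Ee_i^2=o(\log n)$.

Next we show that $\sum_{i<n}Z_i^2/i=(1+z^2)\log n+O_P(\sqrt{\log n})$. Interchanging sums shows that $\sum_{i<n}\hat M_ii^{-3/2}$ has variance $O(\log n)$. The process $\hat M_i^2-\sum_{l\le i}\mathrm{Var}_{l-1}y_l$ is a martingale whose $l$th increment has second moment $O(l)$. Its sum with weights $i^{-2}$ therefore also has variance $O(\log n)$. Finally, $EA_i\lesssim\sqrt i$ gives
$$\sum_{i<n}i^{-2}\sum_{l\le i}\mathrm{Var}_{l-1}y_l=s^2\log n+O_P(1).$$
Expanding $Z_i^2$ proves the assertion.

By (4), $S_n/\log n\to(1+z^2)/(s\beta)^2$ in probability. Both $\sum|d_i|^3$ and $D_n-S_n\le A_n^2/n$ are $O_P(1)$, so $I_n=s^2S_n+O_P(1)$. Now (15) becomes
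$$\sqrt n(\log n)\Delta_n=\frac{\phi(z)}{2s\beta}\cdot\frac{Z_n^2}{1+z^2}+o_P(1).$$
In the limit, $Z_n$ is normal with mean $z$ and variance 1, independently of $\theta$. Uniform integrability gives $\sqrt n(\log n)E\Delta_n\to a_1/(2\sqrt\pi)$. The two assertions follow from (12), (13) and Theorem 1. $\square$

*Proof of Theorem 3.* Let $m$ be the integer part of $\min\{\Lambda/(x_{\max}-x_{\min}),N^{1/4}\}$. If $m\ge\log N$, the run-in design gives the upper bound, by Lemma 4 and (13). Otherwise EWOC gives it, by Theorem 2.

For the lower bound, put $G=N^{1/2}/(\tau+\log N)$. Since $\tau+G\gtrsim N^{1/4}$, it suffices to show that every design satisfies
$$R_\delta-a_1N^{1/2}\gtrsim\tau+G$$
for large $N$. If this fails, (13) gives a sequence of designs with $\tau+\sum\delta^nE\Delta_n=o(\tau+G)$. Then $\tau=o(G)$, so $\tau=o(N^{1/4})$, and $\sum\delta^nE\Delta_n=o(G)$. Thus Lemma 5 applies.

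For $1\le t\le2$ and $n=\lfloor Nt\rfloor$, Lemma 1(b) gives $EI_n\lesssim\tau+\log N$. By (15), Markov's inequality and the normal limit of $W_t^N$, we obtain $\liminf E(N\Delta_n/G)>0$. Fatou's lemma on $[1,2]$ then contradicts $\sum\delta^nE\Delta_n=o(G)$. $\square$

*Proof of Theorem 4.* Let $G_n(x)=r_n-E_n(r_{n+1}\mid x_{n+1}=x)\ge0$ be the expected gain from one observation. The design minimizes $\rho_n-\lambda G_n$. Comparison with $x_n^*$ and with $x_{\min}$ gives
$$\sigma_n\le\lambda G_n(x_{n+1}),\qquad G_n(x_{n+1})\ge G_n(x_{\min})-C/\lambda. \tag{21}$$
The gains telescope in expectation, so $E_n\sum_{i\ge n}\sigma_i\le\lambda r_n\le C\lambda$. We now use the energy inequality (Garsia, 1973). Expanding $T_\infty^k$ over ordered indices and conditioning successively gives $ET_\infty^k\le k!(C\lambda)^k$. Hence the design is nearly myopic for fixed $\lambda$. Also $\tau\lesssim\lambda$, and the lower bound follows from Theorem 3.

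*Step 1: bounds on the gain.* Let $x'$ and $x''$ be the EWOC doses after a DLT and after no DLT at dose $x$. Then
$$G_n(x)=E_n\big[F_\theta(x)\{h(\eta,x_n^*)-h(\eta,x')\}+\{1-F_\theta(x)\}\{h(\eta,x_n^*)-h(\eta,x'')\}\big].$$
With $p$ in place of $F_\theta(x)$, the right side would be nonpositive. Thus $G_n(x)\le|x'-x''|E_n|F_\theta(x)-p|$. One observation changes the posterior density by a bounded factor, so $|x'-x''|\lesssim r_n$.

For a lower bound, note that the function $u\mapsto E_n\{F_\theta(x_{\min})h(\eta,u)\}$ has derivative
$$\chi_n=E_n\big[F_\theta(x_{\min})(1\{\eta\le x_n^*\}-\omega)\big]$$
at $x_n^*$. Its second derivative is at most the supremum $\bar f_n$ of the posterior density of $\eta$. Therefore
$$G_n(x)\lesssim r_n\rho_n(x),\qquad G_n(x_{\min})\ge\chi_n^2/(2\bar f_n). \tag{22}$$

*Step 2: the design spreads its doses.* Put $m=\lfloor\lambda\rfloor$ and $B=m^{1/30}$. We claim that
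$$P(D_{2m}\le B)\lesssim1/B. \tag{23}$$
We may assume that $m$ is large. Let $\mathcal A$ be the event that $\eta$ is at least $m^{-1/4}$ from $\eta_1$ and $\eta_2$ and that
$$D_{2m}\le B,\qquad\max_{n\le2m}|M_n|\le\sqrt{mB},\qquad\max_{n\le2m}\Big|\sum_{i\le n}d_i\varepsilon_i\Big|\le B.$$
Kolmogorov's inequality, applied to $M_n$ and to $\sum d_i\varepsilon_i1\{D_i\le B\}$, gives $P(D_{2m}\le B)\le P(\mathcal A)+C/B$.

Fix an outcome in $\mathcal A$ and let $m\le n<2m$. Then $A_n\lesssim\sqrt{mB}$ and $J_n\lesssim B$. The mean $\bar x_n$ and all roots of (9) are within $O(\sqrt{B/m})$ of the true $\eta$. Hence $\bar x_n\ge\eta_1$, every $b$ is regular, and Lemma 2 gives
$$r_n\le E_n|\eta-\bar x_n|\lesssim\sqrt{B/m},\qquad\bar f_n\lesssim\sqrt m. \tag{24}$$
Values $\eta'$ within $C\sqrt{B/m}$ of the true $\eta$ carry at least half of the posterior mass. For these values and all $b$,
$$\partial\ell_n(\eta',b)/\partial b=\sum d_i\varepsilon_i+(\eta-\eta')M_n+O\{D_n+n(\eta-\eta')^2\}=O(B).$$
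The conditional density of the slope given such an $\eta'$ is therefore $O(B)$. It follows that $\mathrm{Var}_n\beta\gtrsim B^{-2}$.

Put $w=s\sqrt n(x_n^*-\bar x_n)$ and $\psi(b)=\Phi(bw-L_n+z)$. By (6) and (7),
$$P_n(\eta\le x_n^*\mid\beta=b)=\psi(b)+O(B^{-14}).$$
Choose $b_0\in[\beta_1,\beta_2]$ with $\psi(b_0)=E_n\psi(\beta)$. Then $\psi(b_0)=\omega+O(B^{-14})$, so $b_0w=L_n+O(B^{-14})$. The function $\psi_1(b)=F\{b(x_{\min}-\bar x_n)\}$ has derivative at most $-c$. By (24),
$$\chi_n=E_n\big[\{\psi_1(\beta)-\psi_1(b_0)\}\{\psi(\beta)-\psi(b_0)\}\big]+O(B^{-14}).$$
The integrand has constant sign, and its absolute value is at least $c\min(|w|,1)(\beta-b_0)^2$.

If $|L_n|\ge1/B$, it follows that $|\chi_n|\gtrsim B^{-3}$. Then (21), (22) and (24) give $G_n(x_{n+1})\gtrsim B^{-6}/\sqrt m$ and $\rho_n(x_{n+1})\gtrsim B^{-13/2}$. Since $\rho_n(x_{n+1})\le|d_{n+1}|+C\sqrt{B/m}$, we obtain $d_{n+1}^2\gtrsim B^{-13}$. As $D_{2m}\le B$, at most $CB^{14}=C\sqrt m/B$ indices $n\in[m,2m)$ can have $|L_n|\ge1/B$. The sequence $\sqrt nL_n$ has bounded increments, so on $\mathcal A$,
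$$|U_n-sz\sqrt n|\lesssim\sqrt m/B\qquad(m\le n\le2m). \tag{25}$$

Divide this range into $q\asymp B^{3/2}$ consecutive blocks of length $k=\lfloor mB^{-3/2}\rfloor$, discarding any remainder. Let $X_l$ be the increment of $M$ over block $l$. By (25),
$$|X_l|\lesssim\sqrt m/B+\sum_{i\in\text{block }l}|d_i|.$$
Thus on $\mathcal A$ we have $\sum X_l^2\lesssim qm/B^2+kB\lesssim mB^{-1/2}$. On the other hand, given $\theta$ and the past, each $X_l^2$ has mean at least $ck$ and variance $O(k^2)$. Chebyshev's inequality gives $P(\sum X_l^2\le cqk/2)\lesssim1/q$. Since $qk\asymp m$, we conclude that $P(\mathcal A)\lesssim1/q$, which proves (23).

*Step 3: the global risk.* Let $n\ge\lambda^2$. By Lemma 1(b) and $\|T_\infty\|_4\lesssim\lambda$,
$$\|H_n\|_4^2\lesssim\log n,\qquad mE(\bar x_n-\eta)^2\lesssim\lambda(\log n)/n\lesssim1.$$
The first inequality in (5), with $2m$ in place of $m$, and (23) give $P(S_n\le B/4)\lesssim1/B$. Hence $\|(1+S_n)^{-1}\|_2\lesssim B^{-1/2}$, and (10) yields
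$$E\Delta_n\lesssim(\lambda^{-1/60}n^{-1/2}+n^{-1})\log n .$$
For the earlier terms, $\Delta_n\le E_n|d_{n+1}|$ and Lemma 1(b) give $\sum_{n<\lambda^2}E\Delta_n\lesssim\lambda\sqrt{\log\lambda}$. Substituting these bounds and $\tau\lesssim\lambda$ in (13) proves the upper bound. $\square$
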